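# Efficient Evaluation of Active Feature Acquisition Methods without Complete Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

An active feature acquisition (AFA) agent chooses which costly measurements, such as medical tests, to take before a prediction is made. Its expected cost must usually be estimated from records in which someone else chose the measurements. For static features, von Kleist et al. identified this cost without complete cases, provided that missingness depends only on always observed features. They derived one influence function and left the efficient one open. We solve this problem while allowing the missingness probabilities to depend on all recorded values. We first give a necessary and sufficient positivity condition for identification. We then construct an influence function from regressions on the features that missingness patterns share. Its variance is a local asymptotic minimax lower bound at every feature distribution. Given a root-$n$ consistent propensity model, one estimator attains this variance at every distribution, with no smoothness assumption and no Q-function. Our influence function is the classical efficient one whenever the patterns form an acyclic hypergraph or the feature density is bounded above and below. For every cyclic family of patterns, we exhibit an agent for which no estimator attains the classical bound at all distributions. The gain over the semi-offline double reinforcement learning estimator can be exponential in the number of features.

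## 1 Introduction

A diagnosis rests on tests that take time, cost money and sometimes harm the patient. An AFA agent orders such tests one at a time and passes the results to a classifier. Before deploying it, one wants to know its expected acquisition and misclassification costs. The available records, however, contain only the tests that a physician ordered, and there may be no patient who received all of them.

Von Kleist, Zamanian, Shpitser and Ahmidi [1] call this estimation problem active feature acquisition performance evaluation (AFAPE). Their semi-offline reinforcement learning (RL) view identifies the cost under two conditions. Missingness must depend only on always observed features, and every set that the agent may acquire must be contained in a pattern that can occur in the data. They obtain an influence function and a double reinforcement learning (DRL) estimator, and they pose the efficient influence function as an open problem.

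### 1.1 Paper Goal

We aim to determine i) exactly when the cost is identified and ii) the smallest asymptotic variance with which it can be estimated. The obstacle is the absence of complete cases. The usual formula for the efficient influence function inverts an operator that composes conditional expectations across patterns. Without complete cases, this operator is in general neither identified nor invertible.

### 1.2 Paper Outline and Contributions

Section 2 reviews related methods, and Section 3 defines the problem. Our missing-at-random (MAR) assumption includes physicians who react to earlier test results in an unrecorded order.

In Section 4, we characterize identification (Theorem 1) and construct an influence function $\Psi^*$ with variance $V^*$ (Theorem 2). We give an estimator with this influence function at every distribution (Theorem 3), and a doubly robust version for the setting of [1] (Theorem 4).

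In Section 5, we prove that $V^*$ is the local asymptotic minimax bound, for every family of patterns and every distribution (Theorem 5). We show that $\Psi^*$ is the classical efficient influence function in two broad cases (Theorem 6). The classical bound turns out to be universally attainable if and only if the patterns are acyclic (Theorem 7).

Section 6 compares $V^*$ with the variance of the DRL estimator.

## 2 Background and Related Methods

### 2.1 Active Feature Acquisition Performance Evaluation

The companion paper [2] of [1] treats time-varying features. It discusses augmentations that improve efficiency, and notes that they need strong positivity assumptions. More recently, Rezvan et al. [3] studied the sample size needed to learn an agent from incomplete data, and Kobayashi et al. [4] estimated the information gain of an agent with tabular foundation models.

### 2.2 Semi-parametric Theory for Nonmonotone Missingness

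*With complete cases:* Robins, Rotnitzky and Zhao [5] characterized the efficient influence function by operator inversion. Berrett [6] constructed an efficient estimator from a complete sample and incomplete samples under smoothness conditions. Xu et al. [7] gave a closed-form approximation that is exact in special cases. Their Remark 2 explains that the analysis would have to be reformulated if complete cases were absent.

*Without complete cases:* Graham, Pinto and Egel [8] treated additively separable moments from two samples. Graham, Carone and Rotnitzky [9] gave a general characterization of influence functions for fused data, in models of mutually absolutely continuous laws. To our knowledge, a matching lower bound and estimator for arbitrary patterns and distributions are new, as is the characterization by acyclicity.

### 2.3 Tools from Earlier Work

Our control variates are standard augmentation terms [5, 7]. We combine them with a growing basis, as in [10], and with cross-fitting [11]. Projections onto sums of marginal function spaces appear in [12]. The identification of the propensities is a form of the uniqueness argument in [13], and the decomposition (1) below is classical [14].

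Consistent marginals on an acyclic hypergraph extend to a probability measure [15]. On any hypergraph they extend to a signed measure [16, 17]. We use both constructions to build least favorable submodels. Minimax bounds over fixed small neighborhoods go back to [18], and the randomization in Theorem 7 is in the spirit of [19].

## 3 AFAPE Problem Definition

### 3.1 Retrospective Data

Let $Z$ denote the always observed features ($X_o$ in [1]), $Y$ the label, and $X=(X_1,\dots,X_d)$ the underlying values of the other features. The full data $W=(Z,Y,X)$ take values in a product of standard Borel spaces and have an unrestricted law $P$. For $S\subseteq[d]$, write $W_S=(Z,Y,X_S)$.

We observe $n$ independent copies of the record $O=(R,W_R)$, where $R\subseteq[d]$ is the set of measured features. A function $\phi$ of the record is a family $(\phi_r(w_r))_r$. All functions are measurable. Unless a subscript indicates otherwise, $\mathbb E$, $L^2$ and $\|\cdot\|$ refer to the true distribution. Norms and means of fitted functions are taken over a fresh record.

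### 3.2 AFA Process and Target

The agent, the classifier and the bounded costs are known. Let $c_S^\alpha$ be the expectation, given $W=w$, of the cost times the indicator that the agent stops with the set $S$. It depends only on $w_S$. The target is
$$J=J(P)=\mathbb E[c(W)],\qquad c=\sum_S c_S^\alpha .$$
The cost may be the acquisition cost, the misclassification cost or their sum.

### 3.3 Assumptions

As in [1], features are static, measurements are exact and have no direct effect, and there is no interference or non-compliance.

**Assumption 1** (MAR). We have $\Pr(R=r\mid W=w)=\pi_r(w_r)$, with $\sum_r\pi_r(w_r)=1$ for every $w$. There are a family of patterns $\mathcal R(z)$ and a function $\sigma(z)>0$ such that $\pi_r(w_r)\ge\sigma(z)$ for $r\in\mathcal R(z)$, and $\pi_r(w_r)=0$ otherwise.

We call any mechanism with these properties, for the same $\mathcal R$ and $\sigma$, *admissible*. Sums over patterns run over $\mathcal R(z)$, and $\phi_r$ is set to zero for other patterns.

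The model of [1] is the case $\pi_r=\pi_r(z)$, which we call *simple MAR*. There the second part of Assumption 1 is automatic, with $\sigma(z)$ the smallest nonzero $\pi_r(z)$. In that case we write $\Pi_S(z)=\sum_{r\supseteq S}\pi_r(z)$.

*Semi-offline positivity* means that whenever the agent can stop with $S$ at $w$, some pattern in $\mathcal R(z)$ contains $S$.

## 4 Coherence View

Two patterns can be compared directly only on the features they share. We build both the influence function and the estimator from such comparisons.

Fix a product probability measure $\mu$ on the range of $X$. For bounded $f(w)$, let $H_Tf$ be $f$ with the features outside $T$ integrated out under $\mu$, and put
$$D_Sf=\sum_{T\subseteq S}(-1)^{|S\setminus T|}H_Tf.\tag{1}$$
Inclusion–exclusion gives two facts.

* **(D1)** $D_Sf$ depends only on $w_S$, and $\sum_SD_Sf=f$.
* **(D2)** If $f$ depends only on $w_r$ and $S\not\subseteq r$, then $D_Sf=0$.

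The operators $H_T$ and $D_S$ commute with multiplication by functions of $(z,y)$.

### 4.1 Identification

**Theorem 1** (Identification of $J$). *Under Assumption 1, the following are equivalent.*

1. *The law of the record determines $J$, over all full-data laws and admissible mechanisms.*
2. *There are bounded functions $c_r$ with $c(w)=\sum_{r\in\mathcal R(z)}c_r(w_r)$ for every $w$.*
3. *$D_Sc(w)=0$ whenever no pattern in $\mathcal R(z)$ contains $S$.*

*In this case $J=\mathbb E[c_R/\pi_R]$.*

*Proof.* Statement 2 implies 3 by (D2). Statement 3 implies 2 by (D1), on assigning each $D_Sc$ to the first pattern in $\mathcal R(z)$ that contains $S$. In particular, statement 3 does not depend on $\mu$.

Assume 2, and let $(P,\pi)$ and $(Q,\eta)$ give the same law of the record. Computing under the first pair gives $\mathbb E[\eta_R/\pi_R]=1$. Computing under the second gives $\mathbb E[\pi_R/\eta_R]=1$. For $u>0$ we have $u+1/u\ge2$, with equality only at $u=1$. Hence $\eta_R=\pi_R$ almost surely, and
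$$J(P)=\mathbb E[c_R/\pi_R]=\mathbb E[c_R/\eta_R]=J(Q).$$

Finally, let $\mu$ be a point mass at $x^*$, and suppose that 3 fails at $S$ and $w=(z,y,x)$. Then $S\neq\emptyset$. Let $P^+$ and $P^-$ be the uniform mixtures of point masses at $(z,y,x_T,x^*_{T^c})$, over the sets $T\subseteq S$ with $|S\setminus T|$ even and odd, respectively. Then
$$\int f\,d(P^+-P^-)=2^{1-|S|}D_Sf(w).$$
By (D2), these two laws give the same law of the record, while $J(P^+)\ne J(P^-)$. ∎

Semi-offline positivity implies statement 2, but the converse fails. Suppose that only pairs of three binary features are ever recorded. Let the agent acquire all three and predict $1$ exactly when they are not all equal. Its zero-one cost is
$$c=Y+\tfrac12(1-2Y)\sum_{i<j}\mathbb I(X_i\ne X_j).$$
This cost is identified, although no record contains what the agent acquires.

**Remark 1.** In [1], positivity is imposed only along trajectories that can occur under $P$. In that case $c$ equals $\sum_Sc_S^\alpha\,\mathbb I(\Pi_S>0)$ almost surely, and the latter function satisfies statement 2. Our identification and estimation results then apply with this replacement for $c$.

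### 4.2 The Influence Function

Define the set of unbiased weightings
$$\mathcal U=\Big\{\phi\in L^2:\ \text{each }\pi_r\phi_r\text{ is bounded, and }\sum_r\pi_r\phi_r=c\text{ for every }w\Big\}.$$
Every $\phi\in\mathcal U$ has mean $J$.

**Assumption 2** (Finite variance). The set $\mathcal U$ is nonempty.

Assumptions 1 and 2 are in force from now on. We speak of *bounded weights* if $\mathcal U$ contains a bounded function.

If $J$ is identified and $\mathbb E[1/\sigma(Z)]<\infty$, then $c_R/\pi_R\in\mathcal U$. Under simple MAR and semi-offline positivity, it suffices that the inverse probability weighting estimator of [1] has finite variance. Its average over simulated trajectories, $\sum_S\mathbb I(R\supseteq S)c_S^\alpha/\Pi_S$, then lies in $\mathcal U$.

**Definition 1** (Coherence). A function $\psi\in L^2$ is *coherent* if, for each $S$, there is a function $\psi_{[S]}(w_S)$ such that for all $r\supseteq S$,
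$$\mathbb E[\psi_r(W_r)\mid W_S]=\psi_{[S]}\quad\text{almost surely on }\{r\in\mathcal R(Z)\}.$$
We set $\psi_{[S]}=0$ where no pattern contains $S$. Let $\mathcal C$ be the space of coherent functions, and let $\Lambda=\mathcal C^\perp$.

These conditional expectations exist because $\psi_r$ is square integrable on each event $\Omega_k=\{\sigma(Z)\ge1/k\}$. They are identified, being regressions among the records with $R=r$ with weights $1/\pi_r$. Constants are coherent, and multiplication by a bounded function of $(Z,Y)$ preserves coherence.

The following lemma replaces the missing joint distribution.

**Lemma 1** (Signed extension). *Let $\psi\in\mathcal C$ vanish outside some $\Omega_k$. For bounded $f(w)$, define*
$$\nu(f)=\sum_S\mathbb E[\psi_{[S]}\,D_Sf].$$
*For every $\phi\in L^2$ with all $\pi_r\phi_r$ bounded,*
$$\nu\Big(\sum_r\pi_r\phi_r\Big)=\mathbb E[\psi\phi].\tag{2}$$
*Moreover, for a constant $C_\psi$,*
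$$|\nu(f)|\le C_\psi\sum_T\|H_Tf\|_{L^2(P)}.\tag{3}$$

*Proof.* Jensen's inequality gives $\mathbb E[\psi_{[S]}^2]\le k\|\psi\|^2$, so (3) follows from Cauchy–Schwarz. Put $a_r=\pi_r\phi_r$, which vanishes unless $r\in\mathcal R(z)$. By (D2), coherence and (D1),
$$\nu(a_r)=\sum_{S\subseteq r}\mathbb E[\psi_{[S]}D_Sa_r]=\sum_{S\subseteq r}\mathbb E[\psi_rD_Sa_r]=\mathbb E[\psi_ra_r].$$
Summing over $r$ gives (2). ∎

Next we list control variates. For each pair $r\ne s$, let $g$ run through the indicators of a countable algebra that generates the measurable sets of $w_{r\cap s}$. For admissible $\eta$, put
$$G^\eta=\sigma(Z)^2\,\mathbb I\big(r,s\in\mathcal R(Z)\big)\left(\frac{\mathbb I(R=r)}{\eta_r}-\frac{\mathbb I(R=s)}{\eta_s}\right)g(W_{r\cap s}).$$
Enumerate these functions as $G_1^\eta,G_2^\eta,\dots$, with repetitions if there are finitely many. They satisfy
$$|G_j^\eta|\le1,\qquad |G_j^\eta-G_j^\pi|\le|\eta_R-\pi_R|,\qquad\sum_r\eta_r(G_j^\eta)_r=0.\tag{4}$$

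**Lemma 2** (Control variates). *(a) The space $\mathcal C$ is closed, and $\Lambda$ is the closed span of the $G_j^\pi$. (b) If $\lambda\in L^2$, all $\pi_r\lambda_r$ are bounded, and $\sum_r\pi_r\lambda_r=0$ for every $w$, then $\lambda\in\Lambda$.*

*Proof.* (a) We have $\mathbb E[\psi G^\pi]=\mathbb E[\sigma^2\,\mathbb I(r,s\in\mathcal R(Z))(\psi_r-\psi_s)g]$. This vanishes for all $g$ exactly when $\mathbb E[\psi_r\mid W_{r\cap s}]=\mathbb E[\psi_s\mid W_{r\cap s}]$ on $\{r,s\in\mathcal R(Z)\}$. By the tower property, these conditions for all pairs are equivalent to coherence. Thus $\mathcal C=\{G_j^\pi:j\ge1\}^\perp$.

(b) For $\psi\in\mathcal C$, apply (2) to $\psi\mathbb I_{\Omega_k}$. It gives $\mathbb E[\psi\lambda\mathbb I_{\Omega_k}]=\nu(0)=0$. Let $k\to\infty$. ∎

To compute the projection onto $\mathcal C$, put $\omega_{r,S}=1/\mathbb E[1/\pi_r\mid W_S]$ for $S\subseteq r\in\mathcal R(Z)$, and define
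$$(T_S\phi)_r=\frac{\omega_{r,S}}{\pi_r}\Big(\mathbb E[\phi_r\mid W_S]-\bar\phi_S\Big),\qquad
\bar\phi_S=\frac{\sum_{s\supseteq S}\omega_{s,S}\,\mathbb E[\phi_s\mid W_S]}{\sum_{s\supseteq S}\omega_{s,S}}.$$
Set $(T_S\phi)_r=0$ for all other $r$. Under simple MAR this reduces to
$$T_S\phi=\mathbb I(R\supseteq S)\big(\mathbb E[\phi\mid R,W_S]-\mathbb E[\phi\mid R\supseteq S,W_S]\big).$$

**Theorem 2** (The coherent influence function). *All $\phi\in\mathcal U$ have the same orthogonal projection $\phi^*$ onto $\mathcal C$. The function $\Psi^*=\phi^*-J$ has mean zero, and for every $\phi\in\mathcal U$,*
$$\Psi^*=\lim_{m\to\infty}\Big(I-2^{-d}\sum_ST_S\Big)^m(\phi-J)\quad\text{in }L^2.\tag{5}$$
*Its variance is $V^*=V^*(P)=\inf_{\phi\in\mathcal U}\operatorname{Var}(\phi)$.*

The proof is in Appendix A. Every term in (5) is identified, even when $P$ is not.

### 4.3 Estimation

Split the sample into a pilot set $I_0$ of size $n_0=\lceil\sqrt n\rceil$ and two halves $I_1,I_2$ of the remainder. Let $K=\lceil\log n\rceil$ and $\Theta_n=\{\theta\in\mathbb R^K:\|\theta\|_1\le K\}$.

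*1) Coherent estimator:* For $l=1,2$, proceed as follows.

1. On $I_{3-l}$, fit an admissible $\hat\pi$. Choose an initial weighting $b$ with $\sum_r\hat\pi_rb_r=c$, for example $b=c_R/\hat\pi_R$.
2. Put $\hat\phi_\theta=b-\sum_{j\le K}\theta_jG_j^{\hat\pi}$. Let $\hat\theta$ minimize $\sum_{i\in I_0}\hat\phi_\theta(O_i)^2$ over $\Theta_n$, with a fixed rule for ties.
3. Evaluate $\hat\phi=\hat\phi_{\hat\theta}$ on the records in $I_l$.

The estimator $J_{\text{Coh}}$ is the average of these $n-n_0$ values. We measure the propensity error by $\delta_n=\|\hat\pi_R/\pi_R-1\|$. Conditions on fitted objects are required for both values of $l$.

**Theorem 3** (Attainment at every distribution). *Suppose that $\delta_n=O_p(n^{-1/2})$ and that $\|b-\phi^0\|=o_p(1)$ for some $\phi^0\in\mathcal U$. Then, whatever the law $P$,*
$$\sqrt n\,(J_{\text{Coh}}-J)=\frac1{\sqrt n}\sum_{i=1}^n\Psi^*(O_i)+o_p(1)\ \rightsquigarrow\ \mathcal N(0,V^*).\tag{6}$$
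*The sample variance of the averaged values is consistent for $V^*$.*

The rate for $\delta_n$ is the usual one for a correctly specified regular parametric propensity model. If $\sigma$ is bounded away from zero and $b=c_R/\hat\pi_R$, the condition on $b$ follows from it.

*2) Doubly robust coherent estimator:* Assume simple MAR, and let $\hat\pi$ depend only on $z$. On $I_0\cup I_{3-l}$, fit estimates $\hat m_r$ of $m_r(z)=\mathbb E[\hat\phi\mid R=r,Z=z]$, with $|\hat m_r|\le2K$. In step 3, replace $\hat\phi$ by
$$\hat F=\hat\phi-\hat m_R(Z)+\sum_r\hat\pi_r(Z)\hat m_r(Z).$$
Call the result $J_{\text{DR-Coh}}$, and let $e_n=\|\hat m_R-m_R\|$.

**Theorem 4** (Double robustness). *(a) If $\|b\|=O_p(1)$ and $\delta_ne_n=o_p(1)$, then $J_{\text{DR-Coh}}$ is consistent. (b) Suppose that $\delta_n\log n$, $e_n$ and $\|b-\phi^0\|$ are $o_p(1)$, for some $\phi^0\in\mathcal U$, and that $\delta_ne_n=o_p(n^{-1/2})$. Then $J_{\text{DR-Coh}}$ satisfies (6).*

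The rate condition thus concerns only regressions on the always observed features. Both theorems are proved in Appendix B.

**Remark 2.** The construction uses $\mathcal R$ and some valid lower bound $\sigma$, which may decay arbitrarily fast in $z$. Under simple MAR, $\sigma$ is not needed. One may take $G^\eta=(\eta_s\mathbb I(R=r)-\eta_r\mathbb I(R=s))g$. These functions satisfy Lemma 2(a), the first and third relations in (4), and $\|G_j^{\hat\pi}-G_j^\pi\|\le\delta_n$. The proofs use nothing else about them.

## 5 Efficiency

### 5.1 The Minimax Bound

Let $N_\varepsilon(P)$ be the set of full-data laws within total variation distance $\varepsilon$ of $P$. The mechanism $\pi$ is held fixed, and estimators may depend on it.

**Theorem 5** (Local asymptotic minimax risk). *(a) For every law $P$, every $\varepsilon>0$ and every estimator sequence $\hat J_n$,*
$$\liminf_{n\to\infty}\ \sup_{Q\in N_\varepsilon(P)}n\,\mathbb E_Q\big[(\hat J_n-J(Q))^2\big]\ \ge\ V^*(P).$$
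*(b) Suppose that the weights are bounded. Take $\hat\pi=\pi$, and let $b$ be a fixed bounded element of $\mathcal U$. Then $J_{\text{Coh}}$ is unbiased, and for every $P$,*
$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \sup_{Q\in N_\varepsilon(P)}n\,\mathbb E_Q\big[(J_{\text{Coh}}-J(Q))^2\big]=V^*(P).$$

The proof is in Appendix C.

### 5.2 The Classical Efficient Influence Function

Fix $\phi^0\in\mathcal U$, bounded if possible. Consider paths $(Q_t)_{t\ge0}$ whose record laws start at the true record law and are differentiable in quadratic mean at $t=0$. We require $\sup_t\mathbb E_{Q_t}[(\phi^0)^2]<\infty$, which is no restriction for bounded weights. Let $\mathcal T$ be the closed span of their scores $s$.

A mean with bounded second moment can be differentiated along such a path [20]. This gives $\frac d{dt}J(Q_t)|_{t=0}=\mathbb E[\phi^0s]$ and $\mathbb E[G_j^\pi s]=0$. Hence $\mathcal T\subseteq\mathcal C$, and $\Psi^*$ is an influence function.

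The classical efficient influence function $\Psi_{\text{eff}}$ is the projection of $\Psi^*$ onto $\mathcal T$. Its variance satisfies $V_{\text{eff}}\le V^*$. Perturbations $\pi_r(1+t\lambda_r)$ of the mechanism leave $J$ unchanged and have scores in $\Lambda$, by Lemma 2(b). Adding them does not change $\Psi_{\text{eff}}$.

A family of patterns is *acyclic* if its maximal members can be ordered as $r_1,\dots,r_m$ so that, for each $j\ge2$, the set $r_j\cap(r_1\cup\dots\cup r_{j-1})$ lies in a single earlier member. Otherwise it is *cyclic*. Any family containing the complete pattern is acyclic.

**Theorem 6** (The efficient influence function). *We have $\Psi_{\text{eff}}=\Psi^*$ in each of the following cases.*

*(a) The family $\mathcal R(z)$ is acyclic for every $z$. The law $P$ is arbitrary.*

*(b) Given $(Z,Y)$, the features have a density with respect to a product probability measure that lies between $1/M(Z,Y)$ and $M(Z,Y)$, for a finite function $M$. The patterns are arbitrary.*

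Case (b) includes all finitely valued features with full conditional support. The proof is in Appendix D. Outside these cases the classical bound can be unattainable.

**Theorem 7** (Cyclic patterns). *Let $\mathcal R$ be a cyclic family, with constant probabilities $\pi_r>0$. There are feature spaces, an agent satisfying semi-offline positivity, a classifier with zero-one cost, and two disjoint nonempty subfamilies of $\mathcal R$, all depending only on $\mathcal R$, with the following property.*

*Let $p_A$ and $p_B$ be the probabilities of the two subfamilies. For every estimator sequence $\hat J_n$ and every $\gamma\in(0,1)$, there is a law $P$ such that*
$$V_{\text{eff}}(P)\le\frac1{4(p_A+p_B)},\qquad \limsup_{n\to\infty}n\,\mathbb E[(\hat J_n-J)^2]\ge\frac{1-\gamma}{4p_A}.$$
*If $\sqrt n(\hat J_n-J)$ converges in distribution under this $P$, the second moment of its limit obeys the same lower bound.*

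The proof is in Appendix E. The ratio $(p_A+p_B)/p_A$ exceeds one and can be made arbitrarily large by the choice of $\pi$. Together, Theorems 3, 6 and 7 show that, with known propensities, a family of patterns admits classically efficient estimation for all agents and laws if and only if it is acyclic.

## 6 Comparison with the Semi-offline DRL Estimator

For the misclassification cost, the influence function of [1] is
$$\Psi=-J+\rho^TC'+\sum_{t=1}^T\big(-\rho^tQ^t_{\text{Semi}}+\rho^{t-1}V^{t-1}_{\text{Semi}}\big).$$
Here $C'$ is the cost of a trajectory simulated on the record, and $Q^t_{\text{Semi}}$ and $V^t_{\text{Semi}}$ are the agent's value functions given $Z$ and the history. The weight $\rho^t$ is the likelihood ratio of the agent to the simulation policy, times $\mathbb I(R\supseteq S_t)/\Pi_{S_t}$, where $S_t$ is the set acquired by step $t$. Let $\bar\Psi=\mathbb E[\Psi\mid O]$, which corresponds to unlimited simulation and has no larger variance.

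**Proposition 1** (Efficiency gain). *Assume simple MAR and semi-offline positivity. If $\bar\Psi\in L^2$, then*
$$\operatorname{Var}(\bar\Psi)=V^*+\|\bar\Psi-\Psi^*\|^2.$$
*For every $d$, there is a problem with $V^*\le4$ and $\operatorname{Var}(\bar\Psi)\ge\frac38(3/2)^d$.*

*Proof.* Averaging over the simulation cancels the simulation policy. Grouping histories by their acquired set gives
$$\bar\Psi+J=\sum_S\frac{\mathbb I(R\supseteq S)}{\Pi_S}\,a_S(W_S),$$
with bounded functions $a_S$ that vanish where $\Pi_S=0$. The sum $\sum_Sa_S(w_S)$ is the expectation of $C'+\sum_t(V^{t-1}_{\text{Semi}}-Q^t_{\text{Semi}})$ when the agent is run on $w$. It equals $c(w)$, because $V^{t-1}_{\text{Semi}}$ is the average of $Q^t_{\text{Semi}}$ over the agent's next action. Thus $\bar\Psi+J\in\mathcal U$, and the identity follows from Theorem 2.

For the example, let the features be independent fair bits, each recorded independently with probability $1/3$. Let $Y$ equal $\prod_jX_j$, flipped independently with probability $1/4$. The agent reads the features in order until it sees a zero or has read all of them. The classifier predicts $\prod_jX_j$.

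The zero-one cost $c$ is the indicator of a flip, so all value functions equal $1/4$ along the agent's trajectories. With $S$ the final acquired set, $\bar\Psi=3^{|S|}\mathbb I(R\supseteq S)(c-1/4)$. Its variance is $\frac3{16}\mathbb E[3^{|S|}]\ge\frac3{16}3^d2^{1-d}$. On the other hand,
$$\phi=Y+(1-2Y)\prod_j\Big(\tfrac12+3\,\mathbb I(j\in R)\big(X_j-\tfrac12\big)\Big)$$
lies in $\mathcal U$. The factors of the product are independent with second moment one, so $V^*\le\|\phi\|^2\le4$. ∎

## 7 Discussion and Future Work

*1) May the set of possible patterns depend on the test results?*

Assumption 1 lets the probabilities depend on all recorded values, but their support only on $Z$. Some such restriction is needed. For three binary features, take
$$\pi_{12}=\tfrac12x_2,\qquad\pi_{13}=\tfrac12x_3,\qquad\pi_{23}=\tfrac12\mathbb I(x_2\ne x_3),\qquad\pi_{123}=\mathbb I(x_2=x_3=0).$$
This mechanism is MAR and always records $X_1$ with probability at least $1/2$. Let $v(0,0)=0$, $v(0,1)=v(1,0)=1$ and $v(1,1)=-1$. Adding $t(-1)^{x_1}v(x_2,x_3)$ to the uniform probability mass function leaves the record law unchanged, but changes $\Pr(X_1=1)$ by $-t$.

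*Conclusion:* Under unrestricted MAR, a positive chance of recording the required features does not ensure identification.

*2) Which nuisance functions must be modeled well?*

Theorem 3 needs a rate only for the propensities. The control variates may approximate their limit arbitrarily slowly. Under simple MAR, Theorem 4 permits slower propensity estimates in exchange for accurate regressions on $Z$.

*Conclusion:* Efficiency requires neither a Q-function nor a model of the joint feature distribution.

*3) How large must the sample be?*

Our results are asymptotic with $d$ fixed. They give no rate at which the variance approaches $V^*$, and the number of pattern pairs can be exponential in $d$.

*Conclusion:* In practice the order of the control variates matters, and they should be chosen for the application.

Finite-sample guarantees and the missing-not-at-random setting of [1] remain open.

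## 8 Conclusion

We characterized when the cost of an AFA agent is identified from static MAR records, and determined the smallest asymptotic variance with which it can be estimated. The optimal influence function is obtained by making any unbiased weighting coherent across overlapping patterns. It needs no complete cases and is attained at every feature distribution.

## Appendix A: Proof of Theorem 2

Two elements of $\mathcal U$ differ by an element of $\Lambda$, by Lemma 2(b). They therefore have the same projection $\phi^*$. Since constants are coherent, $\mathbb E[\phi^*]=J$ and $\operatorname{Var}(\phi)=V^*+\|\phi-\phi^*\|^2$. By (4), subtracting a finite combination of the $G_j^\pi$ keeps a function in $\mathcal U$. By Lemma 2(a), such functions approach $\phi^*$. This proves the formula for $V^*$.

For (5), let $\Lambda_S$ consist of those $\lambda\in L^2$ for which the functions $\pi_r\lambda_r$ depend only on $w_S$, vanish unless $r\supseteq S$, and sum to zero almost surely. We claim that $T_S$ is the orthogonal projection onto $\Lambda_S$.

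Conditional Cauchy–Schwarz gives $\omega_{r,S}\,\mathbb E[\phi_r\mid W_S]^2\le\mathbb E[\pi_r\phi_r^2\mid W_S]$. Hence
$$\|T_S\phi\|^2=\mathbb E\sum_{r\supseteq S}\omega_{r,S}\big(\mathbb E[\phi_r\mid W_S]-\bar\phi_S\big)^2\le\|\phi\|^2,$$
and $T_S\phi\in\Lambda_S$ by the definition of $\bar\phi_S$. Moreover, $\mathbb E[(\phi-T_S\phi)_r\mid W_S]=\bar\phi_S$ for every possible pattern $r\supseteq S$. For $\lambda\in\Lambda_S$, it follows that
$$\mathbb E[(\phi-T_S\phi)\lambda\,\mathbb I_{\Omega_k}]=\mathbb E\Big[\mathbb I_{\Omega_k}\bar\phi_S\sum_r\pi_r\lambda_r\Big]=0.$$
Letting $k\to\infty$ proves the claim.

The operator $\bar T=2^{-d}\sum_ST_S$ is therefore self-adjoint with spectrum in $[0,1]$. Its kernel is $\bigcap_S\ker T_S=\mathcal C$. By the spectral theorem, $(I-\bar T)^m$ converges strongly to the projection onto $\mathcal C$. ∎

## Appendix B: Proof of Theorems 3 and 4

Fix $l\in\{1,2\}$.

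**Step 1: The pilot fit.** Condition on $I_{3-l}$. We have
$$\hat\phi_\theta^2-b^2=-2\sum_j\theta_j\,bG_j^{\hat\pi}+\sum_{j,k}\theta_j\theta_k\,G_j^{\hat\pi}G_k^{\hat\pi}.$$
Consider the deviations of pilot averages from their means, and bound a maximum by the root of a sum of squares. The expected maximal deviation is at most $\sqrt K\|b\|/\sqrt{n_0}$ over the $K$ functions $bG_j^{\hat\pi}$. It is at most $K/\sqrt{n_0}$ over the $K^2$ products. Since $\|\theta\|_1\le K$ and $\hat\theta$ minimizes the pilot average,
$$\mathbb E_{I_0}\|\hat\phi\|^2\le\min_{\theta\in\Theta_n}\|\hat\phi_\theta\|^2+\gamma_n,\qquad\gamma_n=\frac{4K^{3/2}\|b\|+2K^3}{\sqrt{n_0}}.\tag{7}$$

**Step 2: Convergence of $\hat\phi$.** Assume that $\|b-\phi^0\|+K\delta_n=o_p(1)$, as holds in Theorems 3 and 4(b). Put $\phi_\theta=\phi^0-\sum_j\theta_jG_j^\pi$. By (4),
$$\sup_{\theta\in\Theta_n}\|\hat\phi_\theta-\phi_\theta\|\le\|b-\phi^0\|+K\delta_n=o_p(1).$$
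By Lemma 2(a), $\min_{\Theta_n}\|\phi_\theta\|\to\|\phi^*\|$. Markov's inequality applied to the nonnegative excess in (7) now gives $\|\phi_{\hat\theta}\|\le\|\phi^*\|+o_p(1)$. Since $\phi_{\hat\theta}-\phi^*\in\Lambda$, we have $\|\phi_{\hat\theta}-\phi^*\|^2=\|\phi_{\hat\theta}\|^2-\|\phi^*\|^2$. Therefore
$$\|\hat\phi-\phi^*\|=o_p(1).\tag{8}$$

**Step 3: The bias.** Let $\xi=1-\hat\pi_R/\pi_R$, so that $\|\xi\|=\delta_n$. The functions $\pi_r\xi_r=\pi_r-\hat\pi_r$ are bounded and sum to zero. Thus $\xi\in\Lambda$ whenever $\delta_n<\infty$. Since $\sum_r\hat\pi_r\hat\phi_r=c$, we have $J=\mathbb E[(1-\xi)\hat\phi]$. Consequently,
$$|\mathbb E[\hat\phi]-J|=|\mathbb E[\xi(\hat\phi-\phi^*)]|\le\delta_n\|\hat\phi-\phi^*\|.\tag{9}$$

**Step 4: Theorem 3.** The average of $\hat\phi-J$ over $I_l$ is the sum of three terms:

* the average of $\Psi^*$;
* the centered average of $\hat\phi-\phi^*$;
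* the bias $\mathbb E[\hat\phi]-J$.

Given the records outside $I_l$, the second term has variance at most $\|\hat\phi-\phi^*\|^2/|I_l|$. By (8) and (9), the last two terms are $o_p(n^{-1/2})$. Combining the halves and using $n_0/n\to0$ proves (6).

By the conditional Markov inequality, the average of $(\hat\phi-\phi^*)^2$ over $I_l$ is $o_p(1)$. The law of large numbers for $(\phi^*)^2$ then gives consistency of the sample variance.

**Step 5: Theorem 4.** Again $\sum_r\hat\pi_r\hat F_r=c$. Under simple MAR, $\xi$ is a function of $(R,Z)$ with $\mathbb E[\xi\mid Z]=0$. Hence
$$|\mathbb E[\hat F]-J|=|\mathbb E[\xi\hat F]|=|\mathbb E[\xi(m_R-\hat m_R)]|\le\delta_ne_n.$$
Since $\|\hat F\|\le\|b\|+5K$, the sampling error is $O_p(K/\sqrt n)$. This proves (a).

For (b), consider the orthogonal projection $Tf=\mathbb E[f\mid R,Z]-\mathbb E[f\mid Z]$. Then
$$\hat F-\hat\phi=-T\hat m_R+\sum_r(\hat\pi_r-\pi_r)\hat m_r.$$
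We have $Tm_R=T\hat\phi$, and coherence gives $T\phi^*=0$. The last sum equals $-\mathbb E[\xi\hat m_R\mid Z]$. Thus
$$\|\hat F-\hat\phi\|\le e_n+\|\hat\phi-\phi^*\|+2K\delta_n=o_p(1).$$
Step 4 now applies with $\hat F$ in place of $\hat\phi$. ∎

## Appendix C: Proof of Theorem 5

We use the following consequence of the local asymptotic minimax theorem [21, Theorem 8.11]. Let a one-parameter model be differentiable in quadratic mean at $t=0$, with Fisher information $\mathcal I>0$. Let its target $J_t$ have derivative $\dot J$ at zero. For $\ell(u)=u^2$ or $\ell(u)=\min(u^2,L)$, every $t_0>0$ and every estimator sequence,
$$\liminf_n\ \sup_{|t|<t_0}\mathbb E_t\,\ell\big(\sqrt n(\hat J_n-J_t)\big)\ge\mathbb E\,\ell\big(\mathcal N(0,\dot J^2/\mathcal I)\big).\tag{10}$$

**Part (a).** We may assume $V^*>0$. Fix $0<\tau<\min(\varepsilon,1)$. Define a law $P^\mu$ by $\int f\,dP^\mu=2^{-d}\sum_T\mathbb E[H_Tf]$. It redraws each feature from $\mu$ with probability $1/2$. Put
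$$Q=(1-\tau)P+\tau P^\mu.$$

Apply Lemma 1 to $\psi=\Psi^*\mathbb I_{\Omega_k}$. Jensen's inequality gives
$$\mathbb E[(H_Tf)^2]\le\mathbb E[H_T(f^2)]\le2^d\tau^{-1}\mathbb E_Q[f^2].$$
By (3) and the Riesz representation theorem, there is $h\in L^2(Q)$ with $\nu(f)=\mathbb E_Q[hf]$ for all bounded $f$.

Define a function of the record by $s_r=\mathbb E_Q[h\mid W_r]$. For bounded $\phi$, equation (2) and the inequality $Q\ge(1-\tau)P$ give
$$\mathbb E_Q[s\phi]=\nu\Big(\sum_r\pi_r\phi_r\Big)=\mathbb E[\psi\phi]\le(1-\tau)^{-1/2}\|\psi\|\,\|\phi\|_Q.$$
Hence $\operatorname{Var}_Q(s)\le V^*/(1-\tau)$. Applying (2) to any $\phi^0\in\mathcal U$ and to the constant $1$ gives
$$\operatorname{Cov}_Q(h,c)=\mathbb E[\psi\phi^0]-\mathbb E[\psi]J(Q)=:v_k.$$
As $k\to\infty$, we have $v_k\to\mathbb E[\Psi^*\phi^0]=V^*$. Take $k$ so large that $v_k>0$.

For bounded $h'$, consider the submodel $dQ_t=(1+t(h'-\mathbb E_Qh'))\,dQ$. It stays in $N_\varepsilon(P)$ for small $|t|$. By MAR, its record density relative to that of $Q$ is $1+t(s'-\mathbb E_Qs')$, where $s'_r=\mathbb E_Q[h'\mid W_r]$. Thus
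$$\dot J=\operatorname{Cov}_Q(h',c),\qquad\mathcal I=\operatorname{Var}_Q(s').$$
If $\dot J\ne0$, then $\mathcal I>0$, since otherwise $J$ would not be identified.

Let $h'\to h$ in $L^2(Q)$. Then $\dot J\to v_k$ and $\mathcal I\to\operatorname{Var}_Q(s)$. By (10), the limit inferior in (a) is at least $(1-\tau)v_k^2/V^*$. Let $k\to\infty$, and then $\tau\to0$.

**Part (b).** Both halves use the same $\hat\phi$, and $\sum_r\pi_r\hat\phi_r=c$. Given the pilot set, the estimator is therefore unbiased under every $Q$, with variance $\operatorname{Var}_Q(\hat\phi)/(n-n_0)$.

Fix a finitely supported $\theta$, and put $\phi_\theta=b-\sum_j\theta_jG_j^\pi$. For large $n$ we have $\theta\in\Theta_n$. Applying (7) under $Q$ gives
$$n\,\mathbb E_Q[(J_{\text{Coh}}-J(Q))^2]\le\frac n{n-n_0}\big(\operatorname{Var}_Q(\phi_\theta)+\gamma_n\big).$$
Since $b$ is bounded, $\gamma_n\to0$ uniformly in $Q$, and $\operatorname{Var}_Q(\phi_\theta)$ is continuous in total variation. The limit in (b) is thus at most $\operatorname{Var}_P(\phi_\theta)$. The infimum over $\theta$ is $V^*(P)$, by Lemma 2(a). Part (a) gives the reverse inequality. ∎

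## Appendix D: Proof of Theorem 6

Let $\tilde P$ be any full-data law with the same record law as $P$. Suppose that $h\in L^2(\tilde P)$ satisfies
$$\mathbb E_{\tilde P}[h\mid W_r]=\psi_r\quad\text{on }\{r\in\mathcal R(Z)\},\text{ for all }r.\tag{11}$$
Then $\psi-\mathbb E[\psi]\in\mathcal T$. Indeed, it is the limit of the scores of the paths $(1+t(h'-\mathbb E_{\tilde P}h'))\,d\tilde P$ as bounded functions $h'$ approach $h$. It therefore suffices to establish (11) for a sequence of functions $\psi$ tending to $\Psi^*$.

**Case (a).** Take $\psi=\Psi^*\mathbb I_{\Omega_k}$. The family $\mathcal R(Z)$ has finitely many possible values, and we work on the event where it takes one of them. Order its maximal patterns as in the definition of acyclicity, and put $s_j=r_j\cap(r_1\cup\dots\cup r_{j-1})$.

To construct $\tilde P$, draw $W_{r_1}$ as under $P$. For $j=2,\dots,m$, draw $X_{r_j\setminus s_j}$ from its conditional law under $P$ given $W_{s_j}$. Set any remaining features arbitrarily. Since $s_j$ lies in an earlier pattern, induction shows that each $W_{r_j}$ has the same law as under $P$. The record law is therefore unchanged. Define
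$$h_j=\psi_{r_1}+\sum_{i=2}^j\big(\psi_{r_i}-\psi_{[s_i]}\big)\in L^2(\tilde P).$$

We show by induction on $j$ that $\mathbb E_{\tilde P}[h_j\mid W_{r_i}]=\psi_{r_i}$ for all $i\le j$. This is clear for $j=1$. The increment $\psi_{r_j}-\psi_{[s_j]}$ has mean zero given all previously drawn variables, which settles $i<j$. For $i=j$, the construction, the induction hypothesis for an earlier pattern containing $s_j$, and coherence give
$$\mathbb E_{\tilde P}[h_{j-1}\mid W_{r_j}]=\mathbb E_{\tilde P}[h_{j-1}\mid W_{s_j}]=\psi_{[s_j]}.$$
Adding the increment yields $\psi_{r_j}$. Thus $h=h_m$ satisfies (11) for maximal patterns. The other patterns follow from coherence and the tower property.

**Case (b).** Let $\mu$ be the given product measure. Put $F=\Omega_k\cap\{M(Z,Y)\le k\}$ and $\psi=\Psi^*\mathbb I_F$. On $F$,
$$\mathbb E[(H_Tf)^2\mid Z,Y]\le k\int(H_Tf)^2d\mu\le k\int f^2d\mu\le k^2\,\mathbb E[f^2\mid Z,Y].$$
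Since $\nu(f)=\nu(f\mathbb I_F)$, inequality (3) shows that $\nu$ is bounded on $L^2(P)$. By (2), its Riesz representer satisfies (11) with $\tilde P=P$.

In both cases, let $k\to\infty$. ∎

## Appendix E: Proof of Theorem 7

**Step 1: The structure of a cyclic family.** Consider the features that occur in some pattern, and join two of them if they occur in a common pattern. By [22], a family is acyclic if and only if every clique of this graph lies in a pattern and the graph has no chordless cycle of length at least four.

If some clique lies in no pattern, choose a minimal such clique. It has at least three vertices. Let $B$ consist of one of them and $A$ of the others. Otherwise, take a chordless cycle of length at least four. Let $A$ consist of two consecutive vertices and $B$ of the others. In both cases:

* some pattern contains $A$;
* $B$ is connected, and every vertex of $A$ has a neighbor in $B$;
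* no pattern both contains $A$ and meets $B$.

The two subfamilies are the patterns that contain $A$ and the patterns that meet $B$. Thus $p_A=\Pr(R\supseteq A)$ and $p_B=\Pr(R\cap B\ne\emptyset)$.

There is no $Z$. The label and the features in $A$ take values in $\{\pm1\}$, and all other features take values in $[0,1]$. The agent acquires $A$, and the classifier predicts $\chi(X_A)=\prod_{a\in A}X_a$.

For a Borel function $g:[0,1]\to\{\pm1\}^A$, define $P_g$ as follows. Draw $U$ uniformly from $[0,1]$. Set $X_A=g(U)$, $X_j=U$ for $j\in B$, and $Y=1$. Set the remaining features to zero.

**Step 2: The classical bound at $P_g$.** Write $J=J(P_g)$ and $j(R)=\min(R\cap B)$. Put
$$\tilde\Psi=\frac{\mathbb I(R\supseteq A)(c-J)+\mathbb I(R\cap B\ne\emptyset)\big(\mathbb I\{Y\ne\chi(g(X_{j(R)}))\}-J\big)}{p_A+p_B}.$$
Consider the relations $X_j=X_{j'}$ for adjacent $j,j'\in B$, and $X_a=g_a(X_j)$ for adjacent $a\in A$, $j\in B$. Let $N$ be the event that one of them fails. Outside $N$, we have $X_A=g(X_j)$ for all $j\in B$. Hence, for every law $Q$,
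$$\big|\mathbb E_Q[\tilde\Psi]-(J(Q)-J)\big|\le Q(N).$$
Each relation involves two features in a common pattern. Observing its failure in that pattern is a null event under $P_g$. Along any path of record laws that is differentiable in quadratic mean, we therefore have $Q_t(N)=o(t^2)$. It follows that the bounded function $\tilde\Psi$ is an influence function at $P_g$, and
$$V_{\text{eff}}(P_g)\le\operatorname{Var}(\tilde\Psi)=\frac{J(1-J)}{p_A+p_B}\le\frac1{4(p_A+p_B)}.$$

**Step 3: Reduction to a density claim.** Modulo null sets, the functions $g$ form a complete metric space under $\operatorname{dist}(g,g')=\Pr(g(U)\ne g'(U))$. Let $\mathcal G$ be the nonempty open subset on which
$$\Pr(g(U)=x)>(1-\gamma/2)\,2^{-|A|}\quad\text{for all }x.$$
Put $\kappa=(1-\gamma)/(4p_A)$. Choose $L$ so large that $\ell(u)=\min(u^2,L)$ satisfies
$$\mathbb E\,\ell\Big(\mathcal N\Big(0,\frac{1-\gamma/2}{4p_A}\Big)\Big)>\kappa.$$
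Write $\operatorname{Risk}_n(Q)=\mathbb E_Q\,\ell(\sqrt n(\hat J_n-J(Q)))$.

The total variation distance between $P_g$ and $P_{g'}$ is at most $\operatorname{dist}(g,g')$, and $\ell$ is bounded and Lipschitz. Thus $g\mapsto\operatorname{Risk}_n(P_g)$ is continuous, and the sets
$$\mathcal G_k=\{g\in\mathcal G:\operatorname{Risk}_n(P_g)>\kappa\text{ for some }n\ge k\}$$
are open. We show that they are dense. Fix $k$, $g\in\mathcal G$, and $\tau\in(0,1)$ so small that the ball of radius $2\tau$ about $g$ lies in $\mathcal G$.

**Step 4: A nearby submodel.** For $|t|<\tau$, define $Q_t$ in the same way as $P_g$, except that $X_A$ given $U=u$ has the probability mass function
$$q_t(x\mid u)=(1-\tau)\,\mathbb I(x=g(u))+2^{-|A|}\big(\tau+t\chi(x)\big).$$
Summing over any one coordinate of $x$ removes the term in $t$. Records with $R\not\supseteq A$ thus carry no information about $t$.

Records with $R\supseteq A$ reveal $X_A$ but not $U$. The mass function of $X_A$ has derivative $2^{-|A|}\chi(x)$, and at $t=0$ it exceeds $(1-\gamma/2)2^{-|A|}$. Hence $0<\mathcal I\le p_A/(1-\gamma/2)$, while $\dot J=-1/2$. By (10), there are $n\ge k$ and $|t|<\tau$ with $\operatorname{Risk}_n(Q_t)>\kappa$. Fix them.

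**Step 5: Return to the laws $P_g$.** Partition $[0,1]$ into finitely many cells of measure at most $1/m$, on each of which $g$ is constant. Let $g_m$ be a random function that is constant on each cell, with values drawn independently from the corresponding $q_t(\cdot\mid u)$.

Averaged over $g_m$, a sample of size $n$ from $P_{g_m}$ can be coupled to agree with a sample from $Q_t$ unless two values of $U$ share a cell. This has probability at most $n^2/m$. The variable $J(P_{g_m})$ has mean $J(Q_t)$, and $\operatorname{dist}(g_m,g)$ has mean at most $\tau$. Both have variance at most $1/m$.

As $m\to\infty$, the mean of $\operatorname{Risk}_n(P_{g_m})$ therefore tends to $\operatorname{Risk}_n(Q_t)>\kappa$, and $\Pr(\operatorname{dist}(g_m,g)\ge2\tau)\to0$. Since the risk is bounded, some realization has risk above $\kappa$ and lies within $2\tau$ of $g$. Thus $\mathcal G_k$ is dense in $\mathcal G$.

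**Step 6: Conclusion.** By the Baire category theorem, some $g$ lies in every $\mathcal G_k$. At $P=P_g$ we have $\limsup_n\operatorname{Risk}_n(P)\ge\kappa$. The loss $\ell$ is bounded, continuous and at most $u^2$, so both lower bounds in the theorem follow. Step 2 gives the bound on $V_{\text{eff}}(P)$. ∎
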